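\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newenvironment{pf}{\noindent{\bf Proof. }}{\hfill$\square$\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\MP}{\mathcal P}
\newcommand{\mb}[1]{\boldsymbol{#1}}
\newcommand{\bx}{{\mb{x}}}
\newcommand{\by}{{\mb{y}}}
\newcommand{\bz}{{\mb{z}}}

\title{Exact moment relaxations for data fitting: an elementary proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lasserre and Magron proved that their moment relaxation for separating two
finite datasets by a polynomial of degree $d$ is exact at order $r=d$ for
suitably chosen measures. We show that (a) this theorem has a short,
self-contained proof, which uses only the triangle inequality and the fact that
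a square matrix with trivial kernel is invertible, and (b) the proof needs none
of their genericity, Slater and solvability assumptions. An example shows that,
in this generality, the order $d$ cannot be lowered.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Many data fitting problems ask for the best set of a prescribed shape that
contains one cloud of points and excludes another. Classical instances are the
smallest ellipsoid around a dataset (John \cite{John48}; see Todd \cite{Todd16})
and pattern separation by ellipsoids (Rosen \cite{Rosen65}). If the set is
described by a polynomial $\theta$ of degree at most $d$, each data point
imposes one sign constraint on $\theta$.

The moment approach places a probability measure on each dataset and replaces
all these constraints by two linear matrix inequalities (LMIs), indexed by an
order $r$. The main theorem of Lasserre and Magron \cite[Theorem~3]{LM18} says
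that, for the best choice of measures, the optimal value is preserved as soon as
$r\geq d$, however large the datasets are. It assumes that the problem is convex
and solvable, that Slater's condition holds, and that the data are generic.
Exactness at $r=d$ was announced earlier in a preprint of Bertsimas, Doan and
Lasserre \cite{BDL07}.\footnote{We rely here on the abstract of \cite{BDL07},
which does not mention genericity. Our comparison of proofs is with
\cite{LM18}.}

The proof in \cite{LM18} first applies a Helly-type reduction theorem of Ben-Tal
et al.\ \cite{BenTal79} to discard all but at most $\binom{n+d}{n}$ points. It
then enlarges each reduced dataset to exactly that size. Genericity, ensured by
a random perturbation, gives moment matrices of full rank, and a lemma of
Laurent \cite{Laurent05} supplies interpolation polynomials. Finally, the LMIs
are tested on these polynomials.

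\subsection*{Contributions and Paper Outline}

We keep only the last of these steps. The observation that replaces the others
is the following. In a \emph{minimal} set of points that determines the optimal
value, each point comes with a polynomial showing that it cannot be discarded,
and \emph{these polynomials already form an interpolation basis}.

\begin{enumerate}
\item[(1)] Section~\ref{sec:relax} recalls the relaxation. For completeness, it
also proves the finite convergence theorem \cite[Theorem~1]{LM18} by an explicit
test polynomial, in place of the flat extension theory of \cite{CF00}.
\item[(2)] Section~\ref{sec:measures} proves the main theorem under convexity
alone (Theorem~\ref{thm:main}) and shows that its order is sharp.
\item[(3)] Section~\ref{sec:ellipsoids} specializes the result to ellipsoids.
\end{enumerate}

The devices we use are classical. Choosing one witness for each omitted
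constraint is the first move in Radon's proof of Helly's theorem
\cite{Radon21}. Related reductions to few constraints appear in Borwein
\cite{Borwein81} and in Calafiore and Campi \cite{CC05}. Closest to our
independence step is the support rank lemma of Schildbach, Fagiano and Morari
\cite[Lemma~3.8]{SFM13}, which bounds the number of indispensable constraints by
a rank. Passing from a kernel vector to its absolute value is a standard argument
for diagonally dominant matrices and $M$-matrices \cite{Taussky49,FP62}. Our
contribution is to combine these devices so that the reduction and the
interpolation come out of a single inequality. None of the cited results is used
in the proofs.

\section{Moment Relaxations}
\label{sec:relax}

\subsection{Problem Formulation}

Let $\R[\bx]_d$ be the space of real polynomials in $n$ variables of degree at
most $d$. Its dimension is $t=\binom{n+d}{n}$. We are given finite sets
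$S_1,S_2\subset\R^n$, a set $\Theta\subseteq\R[\bx]_d$ and a cost
$f:\Theta\to\R\cup\{+\infty\}$. Let $S$ be the disjoint union of $S_1$ and
$S_2$ (a common point is counted twice), and put $\sigma=1$ on $S_1$ and
$\sigma=-1$ on $S_2$. The separation problem is
\begin{equation}
\label{eq:sep}
\MP^s\quad\left[
\begin{array}{rl}
\tau^s=\inf & f(\theta)\\
\text{s.t.} & \sigma(\bx)\,\theta(\bx)\geq0,\quad \forall\bx\in S,\\
& \theta\in\Theta,
\end{array}\right]
\end{equation}
with $\inf\emptyset=+\infty$. The covering problem is the case $S_2=\emptyset$.
We say that $\theta$ \emph{misclassifies} $\bx\in S$ if
$\sigma(\bx)\theta(\bx)<0$.

\subsection{Moment Formulation}

For $i=1,2$, let $\mu^i=\sum_{\bx\in S_i}\mu^i_\bx\delta_\bx$ be a probability
measure on $S_i$, with moments $y^i_\alpha=\int\bx^\alpha\,\mathrm d\mu^i$. Zero
weights are allowed. For $\theta=\sum_\gamma\theta_\gamma\bx^\gamma$, the
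localizing matrix $M_r(\theta\by^i)$ has entries
$\sum_\gamma\theta_\gamma y^i_{\alpha+\beta+\gamma}$, where
$|\alpha|,|\beta|\leq r$. The relaxation of order $r$ studied in \cite{LM18} is
\begin{equation}
\label{eq:relax}
\MP^s_r(\mu^1,\mu^2)\quad\left[
\begin{array}{rl}
\tau^s_r(\mu^1,\mu^2)=\inf & f(\theta)\\
\text{s.t.} & M_r(\theta\by^1)\succeq0,\quad M_r(-\theta\by^2)\succeq0,\\
& \theta\in\Theta.
\end{array}\right]
\end{equation}
If a dataset is empty, its measure and its LMI are omitted.

The quadratic form of $M_r(\theta\by^i)$ at the coefficient vector of a
polynomial $p$ equals $\int\theta p^2\,\mathrm d\mu^i$. So the two LMIs say
precisely that
\begin{equation}
\label{eq:test}
\sum_{\bx\in S_i}\mu^i_\bx\,\sigma(\bx)\,\theta(\bx)\,p(\bx)^2\geq0,
\qquad\forall p\in\R[\bx]_r,\quad i=1,2.
\end{equation}
If $\theta$ is feasible for $\MP^s$, every term of these sums is nonnegative.
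Raising $r$ only adds conditions. Hence
\begin{equation}
\label{eq:weak}
\tau^s_r(\mu^1,\mu^2)\leq\tau^s_{r+1}(\mu^1,\mu^2)\leq\tau^s,
\qquad\forall r\in\N.
\end{equation}

\subsection{Convergence for Fixed Measures}

The next statement is \cite[Theorem~1]{LM18} with an explicit order. It is not
needed later.

\begin{theorem}
\label{thm:finite}
If all weights $\mu^i_\bx$ are positive, then $\tau^s_r(\mu^1,\mu^2)=\tau^s$ for
all $r\geq\max\{|S_1|,|S_2|\}-1$.
\end{theorem}

\begin{pf}
For $\bz\in S_i$, the polynomial
$p(\mb u)=\prod_{\bx\in S_i\setminus\{\bz\}}\langle\mb u-\bx,\bz-\bx\rangle$ has
degree at most $r$, and $\bz$ is the only point of $S_i$ where it is nonzero.
With this $p$, \eqref{eq:test} gives $\sigma(\bz)\theta(\bz)\geq0$. Thus
\eqref{eq:sep} and \eqref{eq:relax} have the same feasible set.
\end{pf}

\section{Optimal Measures}
\label{sec:measures}

\subsection{Exactness at Order $d$}

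We now fix the order and let the measures vary. The best bound available at
order $r$ is
\[
\rho^s_r=\sup_{\mu^1,\mu^2}\tau^s_r(\mu^1,\mu^2).
\]
The following theorem contains \cite[Theorem~3]{LM18}.

\begin{theorem}
\label{thm:main}
If $\Theta$ and $f$ are convex, then
\[
\rho^s_r=\tau^s\qquad\text{for all } r\geq d.
\]
More precisely, there is a set $T\subseteq S$ of at most $\binom{n+d}{n}$ points
such that $\tau^s_r(\mu^1,\mu^2)=\tau^s$ whenever $r\geq d$ and each $\mu^i$ has
support exactly $T\cap S_i$. (If $T\cap S_i$ is empty, $\mu^i$ is arbitrary.)
\end{theorem}

\begin{pf}
\emph{Step 1: a minimal set.}
The set $C=\{\theta\in\Theta:f(\theta)<\tau^s\}$ is convex. By the definition of
$\tau^s$, every member of $C$ misclassifies a point of $S$. Choose
$T\subseteq S$, minimal under inclusion, such that
\begin{equation}
\label{eq:T}
\text{every member of $C$ misclassifies a point of $T$.}
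\end{equation}
(If $C$ is empty, so is $T$.) By minimality, for each $\bx\in T$ there is
$\theta_\bx\in C$ that misclassifies no point of $T\setminus\{\bx\}$. By
\eqref{eq:T}, it misclassifies $\bx$.

\smallskip
\emph{Step 2: interpolation on $T$.}
Suppose that $\sum_{\bx\in T}a_\bx\theta_\bx$ vanishes on $T$ for some nonzero
$a\in\R^T$, scaled so that $\sum_\bx|a_\bx|=1$. Then
$\bar\theta=\sum_\bx|a_\bx|\,\theta_\bx$ lies in $C$. For every $\bz\in T$, the
signs found in Step~1 and the triangle inequality give
\[
\sigma(\bz)\,\bar\theta(\bz)
=\sum_{\bx\neq\bz}|a_\bx\theta_\bx(\bz)|-|a_\bz\theta_\bz(\bz)|
\;\geq\;\Bigl|\sum_{\bx\neq\bz}a_\bx\theta_\bx(\bz)\Bigr|-|a_\bz\theta_\bz(\bz)|
=0.
\]
This contradicts \eqref{eq:T}. The square matrix
$(\theta_\bx(\bz))_{\bz,\bx\in T}$ is therefore invertible. In particular, the
$\theta_\bx$ are linearly independent, so $|T|\leq t$. Moreover, for each
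$\bz\in T$, some linear combination $p_\bz\in\R[\bx]_d$ of the $\theta_\bx$
equals $1$ at $\bz$ and $0$ on the rest of $T$.

\smallskip
\emph{Step 3: testing the LMIs.}
Take $r$, $\mu^1$ and $\mu^2$ as in the statement, and let $\theta$ be feasible
for \eqref{eq:relax}. For $\bz\in T\cap S_i$, inequality \eqref{eq:test} with
$p=p_\bz$ reads $\mu^i_\bz\,\sigma(\bz)\theta(\bz)\geq0$, and $\mu^i_\bz>0$. So
$\theta$ misclassifies no point of $T$. By \eqref{eq:T}, $\theta\notin C$, that
is, $f(\theta)\geq\tau^s$. Hence $\tau^s_r(\mu^1,\mu^2)\geq\tau^s$. By
\eqref{eq:weak}, the reverse inequality holds for all measures.
\end{pf}

The supremum $\rho^s_r$ is thus attained by uniform measures on small subsets,
as in \cite{LM18}, and the data need not be perturbed. The proof allows
$\tau^s=\pm\infty$. It uses the hypotheses only through the convexity of $C$, so
it also applies to quasiconvex costs.

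\subsection{Sharpness of the Order}

\begin{proposition}
\label{prop:sharp}
For every $d\geq1$ there is a solvable covering problem in $\R^2$, with $\Theta$
convex and $f$ linear, such that $\tau^s=0$ and $\rho^s_r=-\infty$ for all $r<d$.
\end{proposition}

\begin{pf}
Use coordinates $(u,v)$. Let $S_1=\{(j,0):j=0,\dots,d\}$ and $S_2=\emptyset$,
and let $f(\theta)$ be the coefficient of the monomial $v$ in $\theta$. Let
$\Theta$ be the convex cone of those $\theta$ for which the list
\[
\theta(0,0),\ \theta(1,0),\ \dots,\ \theta(d,0),\ -f(\theta)
\]
is zero or has a negative first nonzero entry. A polynomial feasible for $\MP^s$
must vanish on $S_1$, and then $f(\theta)\geq0$. So $\tau^s=0$, attained at
$\theta=0$.

Fix $r<d$ and a measure with weights $\mu_0,\dots,\mu_d$. We define a univariate
polynomial $q$ of degree at most $d$ by its values at $0,\dots,d$.
\begin{itemize}
\item If $\mu_k=0$ for some $k$, put $q(k)=-1$ and $q(j)=0$ for $j\neq k$.
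\item Otherwise, the form $\sum_{j=1}^d\mu_jh(j)^2$ is positive definite on
univariate polynomials $h$ of degree at most $r$. It therefore dominates
$\epsilon\mu_0h(0)^2$ for some $\epsilon>0$. Put $q(0)=-\epsilon$ and $q(j)=1$
for $j\geq1$.
\end{itemize}
In both cases $\theta=q(u)-Lv$ belongs to $\Theta$ and satisfies \eqref{eq:test}
for every $L\in\R$, while $f(\theta)=-L$.
\end{pf}

\begin{remark}\rm
Under an additional hypothesis, duality theory gives a lower order. Suppose that
the problem is convex, that $\tau^s$ is finite, and that some $\theta\in\Theta$
of finite cost satisfies all sign constraints strictly. The Lagrange multiplier
theorem gives $\lambda\geq0$ with
$f(\theta)\geq\tau^s+\sum_{\bx\in S}\lambda_\bx\sigma(\bx)\theta(\bx)$ on
$\Theta$. Normalizing $\lambda$ on each dataset where it is not identically zero,
and taking $p=1$ in \eqref{eq:test}, yields $\rho^s_0=\tau^s$. This is classical
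surrogate duality (see Glover \cite{Glover75}).

That route leaves the work to the multiplier theorem, and it needs specially
tuned weights. It also cannot give Theorem~\ref{thm:main}, since the example of
Proposition~\ref{prop:sharp} has no multipliers. The example does satisfy
Slater's condition as printed in \cite[Theorem~2, (A5)]{LM18}, where the strictly
feasible polynomial is not required to lie in $\Theta$: take $\theta=1$.
Theorem~\ref{thm:main} covers both readings of that condition.
\end{remark}

\section{Covering and Separation via Ellipsoids}
\label{sec:ellipsoids}

In the ellipsoid problems of \cite[Section~4]{LM18}, one has
$\theta(\bx)=-\bx'\mb Q\bx+\mb b'\bx+c$ and $f(\theta)=\log\det\mb Q^{-1}$, and
$\Theta$ is defined by
\[
\mb Q\succ0,\qquad
\begin{bmatrix}\mb Q&\frac12\mb b\\[2pt] \frac12\mb b'&1-c\end{bmatrix}\succeq0.
\]
Both $\Theta$ and $f$ are convex. By Theorem~\ref{thm:main}, for arbitrary
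datasets the relaxation of order $2$ is exact for some uniform measures, each
with at most $(n+1)(n+2)/2$ atoms. This includes the case $\tau^s=+\infty$: if
the separation problem is infeasible, then so is that relaxation. As in
\cite{LM18}, this is an existence statement. It does not imply that the
iterative heuristic proposed there terminates.

\small
\begin{thebibliography}{99}

\bibitem{BenTal79}
A.~Ben-Tal, E.~E. Rosinger and A.~Ben-Israel.
A Helly-type theorem and semi-infinite programming.
In \emph{Constructive Approaches to Mathematical Models}, pages 127--135.
Academic Press, 1979.

\bibitem{BDL07}
D.~Bertsimas, X.~V. Doan and J.-B. Lasserre.
Optimal data fitting: a moment approach.
Preprint, Optimization Online, no.~1588, 2007.

\bibitem{Borwein81}
J.~M. Borwein.
Direct theorems in semi-infinite convex programming.
\emph{Math. Programming}, 21:301--318, 1981.

\bibitem{CC05}
G.~Calafiore and M.~C. Campi.
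Uncertain convex programs: randomized solutions and confidence levels.
\emph{Math. Programming}, 102:25--46, 2005.

\bibitem{CF00}
R.~E. Curto and L.~A. Fialkow.
The truncated complex $K$-moment problem.
\emph{Trans. Amer. Math. Soc.}, 352:2825--2855, 2000.

\bibitem{FP62}
M.~Fiedler and V.~Pt\'ak.
On matrices with non-positive off-diagonal elements and positive principal minors.
\emph{Czechoslovak Math. J.}, 12:382--400, 1962.

\bibitem{Glover75}
F.~Glover.
Surrogate constraint duality in mathematical programming.
\emph{Oper. Res.}, 23:434--451, 1975.

\bibitem{John48}
F.~John.
Extremum problems with inequalities as subsidiary conditions.
In \emph{Studies and Essays Presented to R.~Courant on his 60th Birthday},
pages 187--204. Interscience, 1948.

\bibitem{LM18}
J.-B. Lasserre and V.~Magron.
Optimal data fitting: a moment approach.
arXiv:1802.03259, 2018.

\bibitem{Laurent05}
M.~Laurent.
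Revisiting two theorems of Curto and Fialkow on moment matrices.
\emph{Proc. Amer. Math. Soc.}, 133:2965--2976, 2005.

\bibitem{Radon21}
J.~Radon.
Mengen konvexer K\"orper, die einen gemeinsamen Punkt enthalten.
\emph{Math. Ann.}, 83:113--115, 1921.

\bibitem{Rosen65}
J.~B. Rosen.
Pattern separation by convex programming.
\emph{J. Math. Anal. Appl.}, 10:123--134, 1965.

\bibitem{SFM13}
G.~Schildbach, L.~Fagiano and M.~Morari.
Randomized solutions to convex programs with multiple chance constraints.
\emph{SIAM J. Optim.}, 23:2479--2501, 2013. Numbering as in arXiv:1205.2190.

\bibitem{Taussky49}
O.~Taussky.
A recurring theorem on determinants.
\emph{Amer. Math. Monthly}, 56:672--676, 1949.

\bibitem{Todd16}
M.~J. Todd.
\emph{Minimum-Volume Ellipsoids: Theory and Algorithms}.
SIAM, 2016.

\end{thebibliography}

\end{document}
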